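# The breakdown point of detrending: exact thresholds for recovering the fluctuation exponent beneath an unknown trend

Claude

*Autonomous unpublished manuscript*

## Abstract

Detrending methods such as detrended fluctuation analysis (DFA) and detrending moving average (DMA) remove trends whose form is fixed in advance. We determine how much can be removed when the form is unknown. The noise is Gaussian with stationary increments. The trend is independent of the noise and solves an unknown linear recurrence of order at most $r$. This covers polynomials and periodic, damped or growing oscillations with arbitrary frequencies and amplitudes. Let $N$ be the length of the series and $r=\lfloor\rho N\rfloor$. For any finite family of sufficiently regular noise spectra we find the critical $\rho$ below which one of them can be excluded, and above which suitable trends make them all asymptotically indistinguishable. For fractional Gaussian noise, fractional Brownian motion and ARFIMA$(0,d,0)$ processes, with unknown amplitude and with the fluctuation exponent in a compact interval, the breakdown point of the exponent is exactly $\rho=1/4$. More generally, the exponent can be narrowed down to $\ell$ candidates for $\rho<\ell/(2\ell+2)$, and not above this value. Below the threshold the optimal accuracy is of order $1/\log N$. If the spectrum is only known to be comparable to a power law, consistent estimation is possible exactly when $r=o(N)$, and a trimmed version of DFA achieves it.

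## I. Introduction

Trends and long-range correlations both produce large, slow excursions of a time series. Separating them has been a concern since the hydrological work of Hurst [1], and DFA [2] and DMA [3] are standard tools for the task. Höll, Kiyono and Kantz [4] placed both in one framework. There a detrending method is a family of weights $L(i,j,s)$ that obeys two principles: the fluctuation function has the correct scaling (L1), and its estimator is unbiased (L2). They verified these principles for DFA and DMA, and named periodic components as a target for more advanced methods.

Periodic components are known to distort the fluctuation function [5,6], and in practice their periods are often unknown. This raises a question that does not depend on any particular method. How complicated may an unknown trend be before the correlations beneath it are lost?

Related work falls into four groups.

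1. The scaling and consistency of DFA have been established for trend-free data and restricted classes of trends [7,8]. Other estimators tolerate contamination at low frequencies [9].
2. Fourier truncation [10] and singular value decomposition [11] have been proposed for removing oscillations before DFA is applied. Their support is numerical; see the review [12].
3. Signals obeying an unknown recurrence can be detected and denoised almost optimally in white noise of known variance [13,14].
4. The variance of white Gaussian noise can be estimated with characteristic functions when the mean is sparse in a known basis [15–17].

To our knowledge, none of these works determines the limit of detrending.

In this article we find that limit exactly. The answer has the form of a breakdown point [18], followed by a sequence of thresholds of the kind met in list-decodable estimation [19]. Two obstacles have to be overcome: the modes of the trend belong to no known basis, and their amplitudes are unbounded. The negative results rest on an approximation theorem, by which a band-limited signal needs only half as many damped modes as it has Fourier components. The positive results rest on a matrix version of the characteristic function method of [15,16].

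The article is organized as follows. Sec. II describes the model and states the thresholds. Sec. III shows how a trend can hide the noise above them, and Sec. IV constructs estimators below them. Sec. V returns to DFA and DMA. The technical proofs are in the appendices.

## II. Basics and motivation

### A. Time series and spectra

We observe
$$x(t)=\epsilon(t)+m(t),\qquad t=1,\dots,N .$$
All functions and sets of frequencies are symmetric about zero. We write $\int h=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega$ and $|S|=\int 1_S$. A stationary sequence with spectral density $u$ has autocovariance $\int e^{\mathrm i\tau\omega}u$. Constants $c,C$ may change from line to line and do not depend on $N$ or on the trend.

The noise $\epsilon$ has *spectrum* $f$ if its increments $\nabla\epsilon$ are centered, stationary and Gaussian with spectral density $|1-e^{\mathrm i\omega}|^2f$. This includes stationary noise as well as the intrinsic nonstationarity of [4]. We call $f$ *admissible* if it is continuous for $\omega\ne0$ and
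$$c|\omega|^{A}\le f(\omega)\le C|\omega|^{-a}\qquad\text{for some }A\ge0,\ a<3 .$$

A *scaling family* consists of the spectra $\sigma g_\alpha$ with $\sigma>0$ and $\alpha\in I$. Here $I$ is a compact interval of positive length and
$$g_\alpha(\omega)=|1-e^{\mathrm i\omega}|^{1-2\alpha}h_\alpha(\omega).$$
We consider three such families.

- ARFIMA$(0,\alpha-\frac12,0)$ processes, with $I\subset(0,2)$ and $h_\alpha=1$.
- Fractional Gaussian noise (FGN), with $I\subset(0,1)$ and $H=\alpha$.
- Fractional Brownian motion (FBM), with $I\subset(1,2)$ and $H=\alpha-1$.

In the last two cases $h_\alpha=|1-e^{\mathrm i\omega}|^{2H+1}\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-2H-1}$. In all three, $\alpha$ is the fluctuation exponent. The functions $g_\alpha$ and $\partial_\alpha g_\alpha$ are real-analytic in $\omega\in(0,\pi)$, and
$$\log g_\alpha=(1-2\alpha)\log|\omega|+O(1),\qquad \partial_\alpha\log g_\alpha=-2\log|\omega|+O(1).\tag{1}$$
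In particular, two distinct members of a family agree only on a null set.

### B. The trends of detrending methods

A real sequence $m$ has *order at most $r$*, written $m\in\mathcal E_r$, if some nonzero real vector $(a_0,\dots,a_r)$ satisfies
$$\sum_{k=0}^r a_k\,m(t+k)=0\tag{2}$$
whenever all terms are defined. We put $a(z)=\sum_k a_kz^k$. A polynomial of degree $q$ has order $q+1$, and a sinusoid, damped or not, has order two. Orders are subadditive under sums. Differencing does not increase the order. Summation, with any initial constant, increases it by at most one.

This class arises directly from the framework of [4]. Let $x_\nu\in\mathbb R^s$ be the $\nu$-th segment of the series. A detrending method averages $x_\nu^{\mathsf T}Lx_\nu$ over the segments, and the trend contributes the bias $m_\nu^{\mathsf T}Lm_\nu$. If $L$ annihilates constants, the fluctuation function is
$$F^2(s)=\int\mathcal K f,\qquad \mathcal K(\omega)=\sum_{j,k}L(j,k,s)\,e^{\mathrm i(j-k)\omega}.$$

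Suppose that $L\ne0$ is positive semidefinite and that the segments slide by one step. Then (L2) forces $Lm_\nu=0$ for all $\nu$, so $m\in\mathcal E_{s-1}$.

Conversely, let $m$ satisfy (2) with $a(z)=(1-z)^kb(z)$ and $b(1)\neq0$. The filter $b(z)(1-z^{s'})^{k+2}/(1-z)$ annihilates $m$ and all constants. It gives factorisable weights with $s=(k+2)s'+O(1)$, and $F^2(s)\sim\text{const}\cdot s^{2\alpha}$ on a scaling family by dominated convergence. Thus the finite-order trends are precisely those that some nonnegative sliding method removes, *provided that the recurrence is known*.

If it is not known, fixed weights fail at once. A bias that stays bounded over all sinusoids must vanish on them, because it is quadratic in the amplitude. Averaging over the phase then gives $\mathcal K\equiv0$, and hence $F^2=0$. We therefore allow arbitrary estimators, which know only the bound $r$.

### C. The thresholds

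Until Sec. V we take $r=\lfloor\rho N\rfloor$ with $\rho>0$ fixed. Let $\epsilon_i$ be a noise with spectrum $f_i$. We call $f_0,\dots,f_\ell$ *confusable* if there are random trends $m_i\in\mathcal E_r$, independent of $\epsilon_i$, such that the total variation distances between the laws of the series $\epsilon_i+m_i$ tend to zero.

In that case no rule can reliably exclude even one of the spectra. For some $i$ and some deterministic trend, it excludes the true spectrum $f_i$ with probability at least $1/(\ell+1)-o(1)$.

**Theorem 1.** *Let $f_0,\dots,f_\ell$ be admissible, $\ell\ge1$, and put*
$$S_i=\{\omega\neq 0: f_i(\omega)<\max_jf_j(\omega)\},\qquad \rho^*=\tfrac12\max_i|S_i| .$$

*(a) If $\rho<\rho^*$, there is a rule that excludes one of the spectra, and that excludes the true one with probability $O(1/N)$, uniformly in $m\in\mathcal E_r$.*

*(b) If $\rho>\rho^*$ and the boundaries of the sets $S_i$ are null sets, the spectra are confusable.*

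For two spectra the threshold is
$$\rho^*=\tfrac12\max\big(|\{f_0>f_1\}|,\ |\{f_1>f_0\}|\big).$$
It does not depend on the size of the difference between them. Proportional spectra have $\rho^*=1/2$. Any two admissible spectra that differ almost everywhere, for example those of an AR(1) process and of long-range correlated FGN, can be told apart for all $\rho<1/4$.

**Theorem 2.** *Fix a scaling family and an integer $\ell\ge1$, and let*
$$\rho_\ell=\frac{\ell}{2(\ell+1)},\qquad\text{so that}\quad \rho_1=\tfrac14,\ \rho_2=\tfrac13,\ \rho_3=\tfrac38,\ \dots$$

*(a) If $\rho<\rho_\ell$, there are estimators $\hat\alpha_1,\dots,\hat\alpha_\ell$ and a constant $C$ such that*
$$P\Big(\min_k|\hat\alpha_k-\alpha|>\frac{C}{\log N}\Big)\to0,$$
*uniformly in $\sigma>0$, $\alpha\in I$ and $m\in\mathcal E_r$.*

*(b) If $\rho>\rho_\ell$, then for any distinct $\alpha_0,\dots,\alpha_\ell\in I$ there are amplitudes $\sigma_i$ for which the spectra $\sigma_ig_{\alpha_i}$ are confusable.*

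*(c) For every $\rho>0$ there are $c>0$ and exponents $\alpha_i=\alpha_0+ic/\log N$, $i=0,\dots,\ell$, for which the spectra $g_{\alpha_i}$ are confusable. Hence the order $1/\log N$ in (a) is optimal.*

The breakdown in (b) is complete. Let $I$ have length $\Lambda$ and take equally spaced exponents that include its endpoints. Then no list of $\ell$ values achieves an error below $\Lambda/(2\ell)$ with probability tending to one. A list that ignores the data already achieves $\Lambda/(2\ell)$. In particular, above $\rho=1/4$ white noise and Brownian motion with suitable amplitudes cannot be told apart.

## III. Hiding the noise in the trend

### A. Half as many modes

A signal that occupies a fraction $|S|$ of the frequency axis has about $|S|N$ real Fourier coefficients. Half this order suffices once the modes may be damped.

**Lemma 1.** *Let $S$ be closed, $\rho>|S|/2$ and $A>0$. Let $\zeta$ be a centered stationary sequence whose spectral measure is carried by $S$. With probability tending to one, $(\zeta(1),\dots,\zeta(N))$ lies within Euclidean distance $N^{-A}$ of $\mathcal E_{\lfloor\rho N\rfloor}$. The convergence is uniform over sequences of bounded variance.*

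The factor one half is familiar from Prony's method, and approximation by few damped exponentials is studied in [20]. The difficulty is to stop the fitted modes from leaking outside $S$. The proof is in Appendix A.

### B. Proof of Theorem 1(b)

Let $f_{\max}=\max_jf_j$. Let $\zeta_i$ be stationary and Gaussian, independent of $\epsilon_i$, with density $|1-e^{\mathrm i\omega}|^2(f_{\max}-f_i)$. The law of $\nabla\epsilon_i+\zeta_i$ does not depend on $i$.

The spectral measure of $\zeta_i$ is carried by the closure of $S_i$, which has measure less than $2\rho$. By Lemma 1 there is therefore $\zeta_i'\in\mathcal E_{r-1}$, a function of $\zeta_i$, such that $\|\zeta_i'-\zeta_i\|$ is below any prescribed negative power of $N$ with probability tending to one. The choice can be made measurable by using a countable dense subset of $\mathcal E_{r-1}$.

The covariance matrix of the $N-1$ increments of $\epsilon_i$ is at least $cN^{-A-2}$ times the identity, with $A$ from the definition of admissibility. Indeed, the transform of a unit vector of this length has squared modulus at most $N$, so at most a fraction $1/\pi$ of its mass lies in $|\omega|\le1/N$. Conditionally on $\zeta_i$, replacing $\zeta_i$ by $\zeta_i'$ is a shift of this Gaussian vector. It changes the law by $o(1)$ in total variation.

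Let $m_i\in\mathcal E_r$ be the cumulative sum of $\zeta_i'$ plus an independent Gaussian constant. If the variance of the constant is large enough, $x(1)$ is, up to $o(1)$ in total variation, independent of the increments and has the same law for every $i$. This proves confusability. ∎

### C. Proof of Theorem 2(b)

As in semi-discrete transport [21], consider the convex function
$$V(\beta_0,\dots,\beta_\ell)=\int\max_i\,(\beta_i+\log g_{\alpha_i})-\frac1{\ell+1}\sum_i\beta_i .$$
It is invariant under a common shift of the $\beta_i$. It exceeds $\max_i\beta_i$ minus the mean of the $\beta_i$, up to a constant. Hence it attains its minimum.

Ties occur only on null sets, so $V$ is differentiable. Its $i$-th derivative is the measure of the set where $e^{\beta_i}g_{\alpha_i}$ is maximal, minus $1/(\ell+1)$. At a minimum, $\sigma_i=e^{\beta_i}$ thus gives $|S_i|=\ell/(\ell+1)$ for all $i$. The boundaries of the $S_i$ consist of ties and possibly $\omega=0$. Theorem 1(b) applies with $\rho^*=\rho_\ell$. ∎

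Part (c) is proved in Appendix C.

## IV. Detrending by deconvolution

### A. The Hankel matrix

Difference the series twice and keep $K=2n-1$ consecutive values, where $n=N/2+O(1)$. This gives
$$y=\xi+\tilde m,\qquad \tilde m\in\mathcal E_r .$$
Here $\xi$ is stationary with the continuous density $\tilde f=|1-e^{\mathrm i\omega}|^4f$. Note that $r/n\to2\rho$. Define
$$\mathbb H(y)=n^{-1/2}\,(y_{j+k})_{j,k=0}^{n-1}.$$
The shifts of the vector $a$ in (2) lie in the kernel of $\mathbb H(\tilde m)$. This kernel has dimension at least $n-r$, whatever the amplitudes are.

We count small eigenvalues by
$$G(y)=\frac1n\operatorname{tr}\phi\big(\lambda\mathbb H(y)\big),\qquad \phi(v)=\frac{\sin^2(v/2)}{(v/2)^2}=\int_{-1}^1(1-|\tau|)\,e^{\mathrm i\tau v}\,d\tau ,$$
where $\lambda>0$ sets the resolution.

The noise destroys the kernel, but its effect can be undone in expectation. For a bounded real function $b(\omega)$, possibly negative, put
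$$\Delta_b=\sum_{j,k}\Big(\int e^{\mathrm i(j-k)\omega}b\Big)\frac{\partial^2}{\partial y_j\,\partial y_k},\qquad \Phi=\big(e^{-\Delta_b/2}G\big)(y).\tag{3}$$
The exponential is defined by its power series, which converges uniformly. The statistic $\Phi$ estimates the count that would be seen if a component with density $b$ were taken out of the noise.

**Lemma 2.** *Let $b\le\tilde f\le B$ and $u=\tilde f-b$. The following hold for every $\tilde m\in\mathcal E_r$.*

*(a) $\operatorname{Var}\Phi\le 2e^{2B\lambda^2}/n$.*

*(b) For every $\delta>0$,*
$$E\Phi\le4(\lambda^2\delta)^{-1/4}+|\{u<\delta\}|^{1/2}.$$

*(c) Let $r+2D<n$. There is a function $p$, depending only on $\tilde m$ and $D$, with $0\le p\le1$ and $\int(1-p)=(r+2D)/n$, such that*
$$E\Phi\ge\int w^2\Big(1-\frac{\lambda^2u}{12}\Big)\,p$$
*for every real even trigonometric polynomial $w$ of degree at most $D$ with $|w|\le1$.*

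The proof is in Appendix B. Part (b) says that no trend can preserve a kernel when noise remains at all frequencies. Part (c) says that the kernel of the trend is distributed over the frequency axis with density $p$, and survives wherever no noise remains.

### B. Comparing two spectra

**Lemma 3.** *Let $\mathcal D$ be a compact set of continuous functions and let $\kappa,\gamma>0$. There are $C_0,c_0>0$ and an integer $D$ with the following property. Given candidates $\tilde f_0,\tilde f_1$ and $\delta>0$ with $d=(\tilde f_1-\tilde f_0)/\delta\in\mathcal D$, form $\Phi$ with*
$$b=\min(\tilde f_0,\tilde f_1-\kappa\delta)-c_0\delta,\qquad\lambda^2=C_0/\delta .$$
*Suppose that the true density satisfies $\tilde f\le B$ and that $r+2D<n$.*

*(i) If $\|\tilde f-\tilde f_1\|_\infty\le c_0\delta$, then $E\Phi\le\gamma$.*

*(ii) If $\|\tilde f-\tilde f_0\|_\infty\le c_0\delta$, then $E\Phi\ge\int_{\{d\ge2\kappa\}}p-\gamma$.*

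*In both cases $\operatorname{Var}\Phi\le2e^{2BC_0/\delta}/n$.*

*Proof.* In case (i) we have $u\ge\kappa\delta$. Choose $C_0$ with $4(C_0\kappa)^{-1/4}\le\gamma$ and apply Lemma 2(b).

In case (ii) we have $0\le u\le\delta\,(2c_0+(\kappa-d)_+)$. The function $w_0=\min(1,(d/\kappa-1)_+)$ equals one where $d\ge2\kappa$ and vanishes where $d\le\kappa$. Since $\mathcal D$ is equicontinuous, for any $\varepsilon>0$ a single degree $D$ makes the Fejér mean $w$ of $w_0$ satisfy $\|w-w_0\|_\infty\le\varepsilon$ for all $d\in\mathcal D$. Lemma 2(c) gives
$$E\Phi\ge\int_{\{d\ge2\kappa\}}p-2\varepsilon-\frac{C_0}{12}\Big(2c_0+\varepsilon^2(\kappa+\|d\|_\infty)\Big).$$
Choose $c_0$ and $\varepsilon$ small. The variance bound is Lemma 2(a). ∎

We say that $\tilde f_0$ *beats* $\tilde f_1$ if $\Phi>2\gamma$. Call a candidate *correct* if it approximates $\tilde f$ as in Lemma 3. Suppose that every statistic involving a correct candidate differs from its mean by less than $\gamma$. Then two rules hold.

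**(R1)** A correct candidate is never beaten.

**(R2)** A correct candidate beats at least one of $\ell$ rivals, with normalized differences $d_1,\dots,d_\ell$, whenever the set $U=\bigcup_j\{d_j\ge2\kappa\}$ satisfies
$$|U|\ge\frac{r+2D}{n}+4\ell\gamma .$$

Rule (R1) is case (i). For (R2), note that $\int_Up\ge|U|-\int(1-p)\ge4\ell\gamma$. The same $p$ serves for all rivals, so case (ii) gives $E\Phi\ge3\gamma$ for one of them.

### C. Proof of Theorem 1(a)

Relabel so that $|S_0|>2\rho$. Take $\delta=1$ and $\mathcal D=\{\tilde f_j-\tilde f_0: 1\le j\le\ell\}$. As $\kappa\downarrow0$, the set $U$ increases to $S_0$. Hence $\kappa$ and $\gamma$ can be chosen so that the condition in (R2) holds for large $N$.

If $\tilde f_0$ beats some $\tilde f_j$, exclude one such $f_j$. Otherwise exclude $f_0$. By (R1), (R2) and Chebyshev's inequality, the true spectrum is excluded with probability $O(1/N)$. ∎

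### D. Proof of Theorem 2(a)

Define $\eta>0$ by $2\rho+3\eta=\ell/(\ell+1)$.

*Reduction to bounded amplitudes.* Let $\hat\sigma$ be the $\lceil\eta n\rceil$-th smallest eigenvalue of $\mathbb H(y)^2$. We claim that $1/C\le\hat\sigma/\sigma\le C$ with probability $1-O(1/N)$. By homogeneity we may take $\sigma=1$.

For the upper bound, the kernel of $\mathbb H(\tilde m)$ has dimension at least $2\eta n$. At most $\eta n/2$ eigenvalues of $\mathbb H(\xi)^2$ exceed $2\|\mathbb H(\xi)\|_{\rm HS}^2/(\eta n)$. By the min–max principle, $\hat\sigma$ is at most this number. Moreover $\|\mathbb H(\xi)\|^2_{\rm HS}\le\|\xi\|^2\le Cn$ with probability $1-O(1/N)$.

For the lower bound, $\hat\sigma\le\lambda^{-2}$ implies $G(y)\ge\eta/2$. Apply Lemma 2 with $b=0$. Choosing first $\delta$ small and then $\lambda$ large gives $EG(y)\le\eta/4$ and $\operatorname{Var}G(y)=O(1/N)$, uniformly in $\alpha$. This proves the claim.

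Divide $y$ by the square root of the power of two nearest to $\hat\sigma$. On the event just described this power takes a bounded number of values. By a union bound it suffices to treat $\theta=(\sigma,\alpha)$ in a fixed compact rectangle $\Theta\subset(0,\infty)\times I$.

*Choice of constants.* The map $\theta\mapsto\tilde f_\theta$ is continuously differentiable in the supremum norm. The quotients $(\tilde f_{\theta'}-\tilde f_\theta)/|\theta'-\theta|$, together with the derivatives in unit directions, therefore form a compact set $\mathcal D$. By analyticity and (1), each element of $\mathcal D$ vanishes only on a null set. By compactness there is $\kappa>0$ with
$$|\{|d|<2\kappa\}|\le\eta/\ell\qquad\text{for all }d\in\mathcal D .$$
Put $\gamma=\eta/(4\ell)$, take $C_0,c_0,D$ from Lemma 3, and let $B$ bound all $\tilde f_\theta$. Set $\delta_N=4BC_0/\log N$.

Choose a net in $\Theta$ with $O(\log^2N)$ points, fine enough that every $\theta$ has a net point $\theta^*$ with
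$$|\theta-\theta^*|\le\delta_N,\qquad\|\tilde f_\theta-\tilde f_{\theta^*}\|_\infty\le c_0\delta_N .$$
Call two net points *distant* if their distance is at least $\delta_N$. Compare each ordered distant pair by Lemma 3, with $\delta$ equal to their distance. The statistics that involve $\theta^*$ have variance $O(N^{-1/2})$. With probability tending to one, (R1) and (R2) therefore hold for $\theta^*$ in all comparisons.

*The list.* Accept a net point $\theta_0$ if both of the following hold.

1. No distant point beats it.
2. It beats at least one member of every $\ell$-tuple $\theta_1,\dots,\theta_\ell$ of points distant from it that satisfies $|\{\tilde f_{\theta_0}<\max_{j\ge1}\tilde f_{\theta_j}\}|\ge\ell/(\ell+1)$.

The point $\theta^*$ is accepted. The first condition is (R1). In the second, $|U|\ge\ell/(\ell+1)-\eta=2\rho+2\eta$, so (R2) applies for large $N$.

There cannot be $\ell+1$ pairwise distant accepted points. Since ties are null sets, one of them would have the largest spectrum on a set of measure at most $1/(\ell+1)$. By its second condition it would beat another of the points, contradicting that point's first condition.

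A maximal set of pairwise distant accepted points thus has at most $\ell$ elements, and one of them is within $\delta_N$ of $\theta^*$. Their $\alpha$-coordinates, padded arbitrarily, form the required list. ∎

## V. DFA and DMA

Theorem 2 uses the shape of the spectrum at all frequencies. DFA is usually applied when only a power law at low frequencies is assumed. We now show that this changes the threshold, and that a simple modification of DFA reaches the new one. The idea of discarding leading singular values goes back to [11].

### A. The trimmed fluctuation function

Let $L$ be positive semidefinite and annihilate constants. Take $K=2n-1$ consecutive disjoint segments $x_0,\dots,x_{K-1}$ of length $s$, with $K$ as large as possible. Form the $n\times n$ matrix
$$\Gamma_{jk}=\frac1{n^2}\sum_{\nu=0}^{n-1}x_{j+\nu}^{\mathsf T}L\,x_{k+\nu}.$$
Its trace is a weighted average of the usual segment variances. Let $\widetilde F^2(s)$ be the sum of its eigenvalues with the $r$ largest omitted.

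We assume
$$\mathcal K(\omega)\le C\omega^{-2}\min(1,s|\omega|)^6 .\tag{4}$$
This holds for DFA and centered DMA of order $q\ge2$. To see it, let $P$ be the polynomial projection on a segment. Then $|1-e^{\mathrm i\omega}|^2\mathcal K$ is the mean square (DFA), or the squared middle value (DMA), of $(1-P)e^{\mathrm i\omega t}$. The rows of $P$ have bounded $\ell^1$ norm, so Taylor's formula gives (4).

**Theorem 3.** *Assume (4) and $f\le C|\omega|^{1-2\alpha}$ with $0<\alpha<2$. For $1\le r\le n/2$,*
$$E\sup_{m\in\mathcal E_r}\big|\widetilde F^2(s)-F^2(s)\big|\le Cs^{2\alpha}\Big(\frac1{\sqrt K}+\frac rK\log\frac Kr\Big).$$

*Proof.* The matrix $\Gamma$ is the Gram matrix of the columns of the block Hankel matrix $n^{-1}(L^{1/2}x_{j+k})_{j,k}$.

The product $\prod_{k=0}^{s-1}a(e^{2\pi\mathrm ik/s}z)$ is a multiple of $a(z)$ and a nonzero real polynomial of degree at most $r$ in $z^s$. Hence the segments $m_\nu$ obey a common recurrence of order $r$ in $\nu$, and the trend changes the block matrix by rank at most $r$. Let $\Gamma_\epsilon$ be formed from the noise alone. By interlacing of singular values [22], $\widetilde F^2$ lies between $\operatorname{tr}\Gamma_\epsilon$ and $\operatorname{tr}\Gamma_\epsilon$ minus the $2r$ largest eigenvalues of $\Gamma_\epsilon$.

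The vectors $z_\nu=L^{1/2}\epsilon_\nu$ form a stationary Gaussian sequence. The trace of its spectral density at $\theta$ is
$$\frac1s\sum_{k\bmod s}(\mathcal Kf)\Big(\frac{\theta+2\pi k}s\Big)\le M:=Cs^{2\alpha},$$
by (4). The joint covariance matrix of $z_0,\dots,z_{K-1}$ therefore has norm at most $M$ and trace at most $KM$. It follows that $\operatorname{tr}\Gamma_\epsilon$ has mean $F^2(s)$ and variance at most $2KM^2/n^2$.

Let $\hat z_j$ be the unitary discrete Fourier transform of $z_0,\dots,z_{K-1}$. Extending the sum over $\nu$ cyclically and using Parseval's identity gives
$$\Gamma_\epsilon\le\frac2n\,V^*\operatorname{diag}(\|\hat z_j\|^2)\,V,$$
where $V$ consists of the first $n$ columns of the unitary Fourier matrix. Since $E\|\hat z_j\|^2\le M$, we have $E\exp(\|\hat z_j\|^2/4M)\le\sqrt2$. By Jensen's inequality, the $2r$ largest values of $\|\hat z_j\|^2$ have expected sum at most $8Mr\log(K/r)$. This completes the proof. ∎

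### B. The threshold under a power law alone

**Corollary 4.** *Consider all admissible spectra with $c|\omega|^{1-2\alpha}\le f\le C|\omega|^{1-2\alpha}$ for some $\alpha\in(0,2)$ and some $c,C>0$. Let $r=r(N)\ge1$. An estimator of $\alpha$ that is consistent for each such spectrum, uniformly in $m\in\mathcal E_r$, exists if and only if $r=o(N)$. In that case one may use $\log\widetilde F(s)/\log s$ for DFA2 with $s=\lfloor\sqrt{N/r}\rfloor$.*

*Proof.* We have $F^2(s)\le Cs^{2\alpha}$ by (4). For $1\le s\omega\le2$ and large $s$, the mean square of $(1-P)e^{\mathrm i\omega t}$ is bounded below. Indeed, it is a Riemann sum approximating the squared distance in $L^2[0,1]$ of $e^{\mathrm is\omega v}$ from the quadratic polynomials in $v$. Hence also $F^2(s)\ge cs^{2\alpha}$. If $r=o(N)$, then $s\to\infty$ and $r/K\to0$, so Theorem 3 gives $\widetilde F^2/F^2\to1$ in probability.

Otherwise $r\ge\rho N$ along a subsequence, for some $0<\rho<1$. For $\alpha_1\neq\alpha_0$ take
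$$f_0=|\omega|^{1-2\alpha_0},\qquad f_1=f_0\,\min\big(1,|\omega|/(\pi\rho)\big)^{2(\alpha_0-\alpha_1)} .$$
These spectra have exponents $\alpha_0$ and $\alpha_1$, and $\rho^*=\rho/2$. They are confusable by Theorem 1(b). ∎

## VI. Summary

We have determined how large an unknown finite-order trend may be before the correlations of a Gaussian noise are lost. Fixed weights cannot remove a single sinusoid of unknown period. Under a power law assumption alone, the exponent survives exactly when the order is $o(N)$, and trimmed DFA recovers it. For FGN, FBM and ARFIMA$(0,d,0)$ it survives up to order $N/4$, and as one of $\ell$ candidates up to order $\ell N/(2\ell+2)$. These thresholds are instances of one formula, which measures the set of frequencies where a spectrum lies below its rivals.

Some questions remain. We have not treated $\rho$ exactly at a threshold, non-Gaussian noise, or the efficient computation of the statistic (3). The positive results apply to sums of undamped sinusoids, each counting twice in the order. The matching negative results use damped and growing modes, so the exact threshold for undamped sinusoids alone may be higher.

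## Appendix A: Proof of Lemma 1

By the *grid* we mean the $M$-th roots of unity.

### 1. Rational interpolation with polynomial bounds

*Let $x_1,\dots,x_{2d+1}$ be distinct grid points and $|z_j|\le T$, with $T\ge2$. There are polynomials $P,Q$ of degree at most $d$, with $Q$ nonzero on the grid, such that $R=P/Q$ satisfies $|R(x_j)-z_j|\le2/T$ and $|R|\le2M^2T^4$ on the whole grid.*

Move each $z_j$ by at most $1/T$ so that $1/T\le|z_j|\le T$. Draw $w_j$ independently and uniformly from the disc of radius $T^{-4}$ about $1/z_j$. Then $|1/w_j-z_j|\le1/T$.

Consider the determinant of size $2d+2$ with rows
$$(1,x,\dots,x^d,\ w,wx,\dots,wx^d).$$
The first $2d+1$ rows are evaluated at $(x_j,w_j)$, and the last at a variable point $(x,w)$. Write it as $Q(x)-wP(x)$. It vanishes at $(x_j,w_j)$, so $Q(x_j)=w_jP(x_j)$.

For fixed $x$, the value $Q(x)$ is affine in each $w_j$. It is not the zero polynomial in these variables. Indeed, by Laplace expansion the coefficient of a product of $d+1$ distinct $w_j$ is, up to sign, a product of two Vandermonde determinants. This product is nonzero if the chosen nodes include the node equal to $x$, when there is one. So $Q$ has almost surely no zero on the grid, and $R(x_j)=1/w_j$.

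Adding the same number to $w$ and to all $w_j$ is a column operation and leaves the determinant unchanged. Differentiating this identity at $w=0$ gives $P=\sum_j\partial Q/\partial w_j$. Hence
$$R(x)=\sum_j\frac{\partial Q(x)/\partial w_j}{Q(x)} .$$
Each summand is zero or equals $1/(w_j-c_j)$, where $c_j$ does not depend on $w_j$. It exceeds $2MT^4$ in modulus with probability at most $1/(4M^2)$. There are at most $M^2$ pairs $(j,x)$, so with probability at least $3/4$ no summand does. This proves the statement.

### 2. One arc

Fix an arc with center $\omega_0$ and half-width $\beta\in(0,\pi/2)$. Suppose that it contains $J$ grid points, carrying values $|z_j|\le M^2$. We approximate the sequence $M^{-1/2}\sum_jz_jx_j^t$, $1\le t<M$, to within any fixed negative power of $M$, by a solution of a complex recurrence of order $J/2+o(M)$.

Apply Step 1 with $T$ a large power of $M$. If $J$ is even, first add a neighboring node with value zero. With $\varepsilon=M^{-1/4}$ and $k=\lceil\sqrt M\rceil$, let
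$$W=\bigg[1+\Big(\frac{\sin((\omega-\omega_0)/2)}{\sin((\beta+\varepsilon)/2)}\Big)^{2k}\bigg]^{-1}.$$
This is a rational function of $e^{\mathrm i\omega}$ of degree $2k$. On the arc, $1-W\le e^{-cM^{1/4}}$. At distance more than $2\varepsilon$ from the arc, $W\le e^{-cM^{1/4}}$.

Define $\hat u=RW$ on the grid, except at the $O(\varepsilon M)$ points between these two regions, where we set $\hat u=0$. Since $R$ is polynomially bounded, $\hat u$ approximates $z_j$ on the arc and zero elsewhere to the required accuracy.

Multiply the numerator and the denominator of $RW$ by the polynomial that vanishes at the exceptional points. This gives $Q_1\hat u=P_1$ on the whole grid, with $Q_1\ne0$ and both degrees at most $d_1=J/2+o(M)$. Put $u(t)=M^{-1/2}\sum_x\hat u(x)x^t$, and let $Q_{1,l}$ be the coefficients of $Q_1$. Then
$$\sum_lQ_{1,l}\,u(t+l)=M^{-1/2}\sum_xP_1(x)\,x^t=0\qquad\text{for }1\le t\le M-1-d_1 .$$
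This is the required recurrence.

### 3. Tapering

Take $\eta>0$ small and $M=\lceil(1+2\eta)N\rceil$. Let $\chi$ be smooth, compactly supported in $(0,1)$, and equal to one on an interval of length $1/(1+\eta)$. By stationarity we may assume that the $N$ observation times lie where $\chi(t/M)=1$.

Cover a neighborhood of $S\cap[0,\pi]$ in $[0,\pi]$ by finitely many nonoverlapping arcs, each shorter than $\pi$, of total length at most $(|S|+\eta)\pi$. They contain at most $(|S|+\eta)M/2+O(1)$ grid points.

The unitary Fourier coefficients of $\chi(t/M)\zeta(t)$ have variance $O(M)$. At frequencies in $[0,\pi]$ outside the arcs, their variance is smaller than every power of $1/M$, by repeated summation by parts. With probability tending to one, all coefficients are therefore at most $M^2$, and those outside the arcs are negligible.

The tapered sequence is twice the real part of the contribution from $[0,\pi]$, with the two endpoints given half weight. Apply Step 2 to each arc and add the results. This gives a complex sequence of order at most $(|S|+\eta)M/4+o(M)$. Taking the real part at most doubles the order, because the recurrence polynomial can be multiplied by its conjugate. The final order is at most $(|S|+\eta)M/2+o(M)$, which is below $\rho N$ for small $\eta$. ∎

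## Appendix B: Proof of Lemma 2

Extend $\mathbb H$ linearly to $\mathbb C^K$. Let $V$ be the $K\times n$ isometry with entries $K^{-1/2}e^{2\pi\mathrm ijk/K}$, and denote its rows by $v_j^{\mathsf T}$. The $j$-th vector of the orthonormal Fourier basis of $\mathbb C^K$ is mapped by $\mathbb H$ to
$$(K/n)^{1/2}\,v_jv_j^{\mathsf T}.\tag{B1}$$

### 1. Mean and variance

We first bound the Hilbert–Schmidt norm of the tensor of $k$-th derivatives of $G$. For real $y$ and $k\ge1$,
$$\|\nabla^kG(y)\|_{\rm HS}^2\le\frac2n\,(2\lambda^2)^k .\tag{B2}$$
This norm can be computed in the Fourier basis. By Duhamel's formula and (B1), the derivative of $\operatorname{tr}e^{\mathrm i\tau\lambda\mathbb H(y)}$ in the directions $j_1,\dots,j_k$ is $(\mathrm i\tau\lambda)^k(K/n)^{k/2}$ times an average of tensors. Up to a permutation of the indices, each of them has the form
$$\prod_{l=1}^k(VU_lV^{\mathsf T})_{j_lj_{l+1}},\qquad j_{k+1}=j_1,$$
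with unitary matrices $U_l$.

The matrices $VU_lV^{\mathsf T}$ are contractions, so their rows have norm at most one. Bound the last factor by one and sum the squared moduli over $j_k,\dots,j_2$ in turn. The squared norm of the tensor is then at most $K$. Averaging over $\tau$, and using $K\le2n$, proves (B2).

By (B2), the series $e^{\pm\Delta_b/2}G$ and all their derivatives converge absolutely and uniformly, and the exponentials multiply as usual. For $u\ge0$, termwise integration of Taylor's series gives $e^{\Delta_u/2}G=E\,G(\cdot+\zeta)$, where $\zeta$ is stationary and Gaussian with density $u$. With $u=\tilde f-b$ we obtain
$$E\,\nabla^k\Phi=E\,\nabla^kG(\tilde m+\zeta),\qquad k\ge0 .\tag{B3}$$

Let $\Sigma$ be the covariance matrix of $\xi$, so that $\|\Sigma\|\le B$. The Hermite expansion of the variance (Stroock's formula [23]) gives
$$\operatorname{Var}\Phi=\sum_{k\ge1}\frac1{k!}\big\|(\Sigma^{1/2})^{\otimes k}E\,\nabla^k\Phi\big\|^2_{\rm HS}\le\frac2n\big(e^{2B\lambda^2}-1\big).$$
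This is part (a).

### 2. Noise destroys the kernel

The next bound is of Wegner type; see [24] for Toeplitz matrices. Let $Z$ be stationary and Gaussian with density $1_S$, and let $A$ be any real symmetric matrix. Let $\Pi$ be the spectral projection of $A+\mathbb H(Z)$ on $[-\kappa,\kappa]$. We claim that
$$E\,(\operatorname{rank}\Pi/n)^2\le3\kappa+1-|S| .\tag{B4}$$

Put $\psi(v)=\sqrt{v^2+\kappa^2}$ and $g(z)=\operatorname{tr}\psi(A+\mathbb H(z))$. Let $\mu_j$ be the eigenvalues of $A+\mathbb H(z)$. The second derivative of the trace in a symmetric direction $X$, written in the eigenbasis, is [22]
$$\sum_{j,k}\frac{\psi'(\mu_j)-\psi'(\mu_k)}{\mu_j-\mu_k}\,X_{jk}^2 ,$$
where the quotient means $\psi''(\mu_j)$ if the eigenvalues coincide. All quotients are nonnegative, and they are at least $1/(3\kappa)$ when both eigenvalues lie in $[-\kappa,\kappa]$. Thus
$$3\kappa\,\Delta_{1_S}g\ge E'\|\Pi\mathbb H(Z')\Pi\|_{\rm HS}^2 ,$$
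where $E'$ averages over an independent copy $Z'$ of $Z$.

If $Z'$ were white noise, (B1) and the Cauchy–Schwarz inequality would give for the right side
$$\frac Kn\sum_j\|\Pi v_j\|^4\ge\frac1n\Big(\sum_j\|\Pi v_j\|^2\Big)^2=\frac{(\operatorname{rank}\Pi)^2}n .$$
White noise is $Z'$ plus an independent component with density $1-1_S$, and that component contributes at most $n(1-|S|)$. On the other hand, Gaussian integration by parts and $|\psi'|\le1$ give
$$E\,\Delta_{1_S}g(Z)=E\operatorname{tr}\big[\psi'(A+\mathbb H(Z))\,\mathbb H(Z)\big]\le\sqrt n\,E\|\mathbb H(Z)\|_{\rm HS}\le n .$$
Together these estimates prove (B4).

Now take $S=\{u\ge\delta\}$ and write $\zeta=\sqrt\delta\,Z+\zeta'$ with independent terms. Condition on $\zeta'$ and set $A=\mathbb H(\tilde m+\zeta')/\sqrt\delta$. Since $\phi\le\min(1,4/v^2)$, the inequality $\phi(\lambda\sqrt\delta\,\mu)>\tau$ requires $|\mu|\le2/(\lambda\sqrt{\delta\tau})$. By (B3) and (B4),
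$$E\Phi\le\int_0^1\Big(\frac{6}{\lambda\sqrt{\delta\tau}}\Big)^{1/2}d\tau+(1-|S|)^{1/2}\le4(\lambda^2\delta)^{-1/4}+|\{u<\delta\}|^{1/2}.$$
This is part (b).

### 3. The kernel as a density in frequency

The shifts of $a$ by $0,\dots,n-1-r$ are independent vectors in $\ker\mathbb H(\tilde m)$. Omit the first $D$ and the last $D$ of them, and let $e_1,\dots,e_{n-r-2D}$ be a real orthonormal basis of the span of the rest. Put
$$p(\omega)=\frac1n\sum_l\Big|\sum_ke_l(k)\,e^{\mathrm ik\omega}\Big|^2 .$$
A similar Christoffel-type function is used in [14]. Bessel's inequality gives $0\le p\le1$, and $\int p=1-(r+2D)/n$.

Let $e_l'$ be the convolution of $e_l$ with the coefficients of $w$. It is again a combination of the allowed shifts of $a$, so $\mathbb H(\tilde m)e_l'=0$. Since $|w|\le1$, we also have $\sum_le_l'e_l'^{\mathsf T}\le1$. Using $\phi\ge0$ and $\phi(v)\ge1-v^2/12$, we find
$$nG(\tilde m+\zeta)\ge\sum_le_l'^{\mathsf T}\phi\big(\lambda\mathbb H(\tilde m+\zeta)\big)e_l'\ge\sum_l\Big(\|e_l'\|^2-\frac{\lambda^2}{12}\|\mathbb H(\zeta)e_l'\|^2\Big).$$
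Finally, $\sum_l\|e_l'\|^2=n\int w^2p$ and $\sum_lE\|\mathbb H(\zeta)e_l'\|^2=n\int w^2up$. With (B3), this is part (c). ∎

## Appendix C: Proof of Theorem 2(c)

The mechanism is the matching of characteristic functions used for sparse means in [15,16]. We may assume $\rho<1$. Let $\alpha_0$ be the left endpoint of $I$, $\alpha_i=\alpha_0+ic/\log N$, $f_i=g_{\alpha_i}$ and $f_{\max}=\max_if_i$. Split the increments of the noise into independent parts with frequencies inside and outside $S=[-\pi\rho/2,\pi\rho/2]$.

Since $|S|/2=\rho/4$, the argument of Sec. III B gives the low-frequency parts a common law, up to $o(1)$, with trends of order at most $\rho N/3$.

Outside $S$ we have $f_i=(1-d_i(\omega))f_{\max}$ with $0\le d_i\le d=Cc/\log N$. By Carathéodory's theorem, the measure $|1-e^{\mathrm i\omega}|^2f_{\max}\,d\omega$ on $[\pi\rho/2,\pi]$ can be replaced by one with $O(N)$ atoms, without changing the integrals of $(1-d_i(\omega))\cos\tau\omega$ for $0\le\tau<N$ and $0\le i\le\ell$. The high-frequency part under $f_i$ therefore has exactly the law of
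$$\sum_{j\le CN}Z_{ij}\,s_j .$$
Here the $s_j$ are sinusoids that do not depend on $i$, and the $Z_{ij}$ are independent centered Gaussians with variances $1-d_{ij}$, where $0\le d_{ij}\le d$.

Let $k$ be an even real Schwartz function whose Fourier transform equals one on $[-1,1]$. Put $\lambda^2=12\log N$ and $\nu(v)=\frac12\lambda^3k''(\lambda v)$. Then $\int_{\mathbb R}\nu=0$, $\|\nu\|_1=C\lambda^2$, and the Fourier transform of $\nu$ is $-\tau^2/2$ for $|\tau|\le\lambda$.

Let the $\vartheta_{ij}$ be independent compound Poisson variables with jump densities
$$d_{ij}\,\nu_++(d-d_{ij})\,\nu_-=d\,\nu_-+d_{ij}\,\nu .$$
For $|\tau|\le\lambda$, the characteristic function of $Z_{ij}+\vartheta_{ij}$ does not depend on $i$. For larger $|\tau|$ its modulus is at most $e^{-\tau^2/4}$. The densities for different $i$ thus differ by at most $Ce^{-\lambda^2/4}$ uniformly. Their second moments are bounded, so splitting the line at $|v|=e^{\lambda^2/12}$ bounds their total variation distance by $Ce^{-\lambda^2/6}=CN^{-2}$.

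Adding $\sum_j\vartheta_{ij}s_j$ to the increments of the trend therefore makes the high-frequency laws agree up to $O(1/N)$. Each $\vartheta_{ij}$ is nonzero with probability at most $Cd\lambda^2\le C'c$. For small $c$, at most $\rho N/4$ of them are nonzero with probability tending to one. On the complementary event we set them all to zero. After summation and addition of a constant, as in Sec. III B, the total order is at most $\rho N/3+\rho N/2+1\le r$ for large $N$. ∎
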